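# Finite-Dimensional Competitive Ratios for Chasing Convex Functions with Quadratic Growth

Claude

*Autonomous unpublished manuscript*

## Abstract

He, Yang, Jiang and Zhang recently found the optimal dimension-free competitive ratio $C^*(\lambda)$ for chasing convex functions with $\lambda$-quadratic growth under squared Euclidean movement. Their adversary spends a new coordinate in every round. Their theorem therefore leaves open whether $C^*(\lambda)$ can be improved in a given space $\mathbb R^d$, and by how much.

We show that it can be improved for every $d$ and $\lambda$, but only by an amount exponentially small in $d$. For $\lambda\ge2$, the optimal ratio in $\mathbb R^d$ is $C^*(\lambda)-\Theta(\beta^{2d+1})$, where $\beta=\beta(\lambda)<1$ is explicit and the hidden constants are absolute. The rate undergoes a phase transition at $\lambda_0\approx1.77$. Above $\lambda_0$ the possible improvement has order $\beta^{2d}$. Below $\lambda_0$ it is exponentially smaller than this, but at least of order $\beta^{4d}$, and that order is attained when $C^*(\lambda)=2$.

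**Keywords:** convex function chasing, quadratic growth, competitive ratio, finite dimension, martingales

## 1 Introduction

Convex function chasing is played on a closed convex set $\mathcal X\subseteq\mathbb R^d$, starting from $x_0\in\mathcal X$. At round $t$ the learner sees a convex hitting cost $f_t$ and then picks $x_t\in\mathcal X$. With squared Euclidean movement, it pays
$$\mathrm{cost}(x)=\sum_{t=1}^T\Big(f_t(x_t)+\tfrac12|x_t-x_{t-1}|^2\Big).$$
An algorithm is $C'$-competitive if, on every instance, its expected cost is at most $C'$ times the offline minimum $\mathrm{OPT}$.

For $\lambda$-strongly convex costs, the dimension is irrelevant. Regularized Online Balanced Descent (R-OBD) has ratio $\frac12(1+\sqrt{1+4/\lambda})$ in all dimensions, and this is optimal already on the line (Goel et al., 2019).

He et al. (2026) treat the larger class of convex costs with $\lambda$-quadratic growth. They prove that the optimal dimension-free ratio is $C^*(\lambda)=1+q$, where $q>0$ solves
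$$\lambda=\min_{0\le\delta<1}\Lambda(q,\delta),\qquad \Lambda(q,\delta)=\frac{(1+q\delta^2)^2}{q(1-\delta^2)(q+\delta)}.\tag{1}$$
Their hard instances have more coordinates than rounds, so in $\mathbb R^d$ their proof gives a lower bound of only $C^*(\lambda)-O(1/d)$. We study how far their ratio can be lowered when $d$ is fixed and the horizon is arbitrary.

### 1.1 Main results

Let $C_d(\lambda)$ be the infimum of the ratios that randomized algorithms achieve on all closed convex $\mathcal X\subseteq\mathbb R^d$ under Assumption 1 below. With $\delta$ the minimizer in (1), put
$$\mathrm{gap}_d=C^*(\lambda)-C_d(\lambda),\qquad \beta=\frac{q(1-\delta^2)}{1+q}\in(0,1).$$
Let $\lambda_0\approx1.77$ be the unique $\lambda$ with $2q^2+q\delta^2=1$, and let $\lambda_1\approx0.93$ be the one with $q=1$.

The symbols $\lesssim,\gtrsim,\asymp$ hide constants that depend only on $\lambda$ and are **absolute for $\lambda\ge2$**. In particular, they never depend on $d$.

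**Lower bounds.** The first theorem limits every possible improvement. It holds on $\mathcal X=\mathbb R^d$ with an oblivious adversary.

**Theorem 1.** For all $d\ge1$:

- (a) $\mathrm{gap}_d\lesssim\beta^{2d+1}$ for every $\lambda>0$.
- (b) $\mathrm{gap}_d\lesssim\beta^{4d}$ for $\lambda=\lambda_1$.
- (c) For every $\lambda<\lambda_0$ there is $K=K(\lambda)>2$ with $\mathrm{gap}_d\lesssim\beta^{Kd}$.

**Upper bounds.** The second theorem shows that $C^*(\lambda)$ is optimal in no finite dimension.

**Theorem 2.** For all $\lambda>0$ and $d\ge1$ we have $\mathrm{gap}_d\gtrsim\beta^{Kd+1}$, and deterministic algorithms achieve this improvement. Here $K=2$ for $\lambda>\lambda_0$, $K=4$ for $\lambda<\lambda_0$, and $K$ is an absolute constant for $\lambda=\lambda_0$. As $\lambda\to0$, one can also take $K=2+O(\sqrt\lambda)$.

Since $\beta\asymp1/\lambda$ for $\lambda\ge2$, the two theorems combine as follows.

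**Corollary 3.** If $\lambda>\lambda_0$, then $\mathrm{gap}_d\asymp\beta^{2d+1}$. If $\lambda<\lambda_0$, then $\mathrm{gap}_d/\beta^{2d}\to0$ exponentially fast. At $\lambda_1$ we have $\mathrm{gap}_d\asymp\beta^{4d}$. For fixed $d$ and $\lambda\to\infty$,
$$C_d(\lambda)=C^*(\lambda)-\Theta_d\big(\lambda^{-2d-1}\big).$$

In particular, the asymptotics $C^*(\lambda)-1\sim3\sqrt3/(2\lambda)$ of He et al. hold already for $C_1(\lambda)$. Each further dimension reproduces two more orders in $1/\lambda$.

The algorithms in Theorem 2 come from a minimax argument, and we make no claim about their efficiency.

### 1.2 Key techniques

**Lower bounds.** The analysis of R-OBD is tight only if the comparator lies on a certain sphere in every round. Subtracting the equations of consecutive spheres gives the learner a linear measurement of the comparator. Our adversary keeps its new randomness orthogonal to the last $d-1$ measurement directions. Random step lengths make this work even for $d=1$. The resulting comparator misses the sphere by $O(\beta^d)$, and projecting it back costs only the square of this error. Below $\lambda_0$ the adversary can also make a positive fraction of the measurements redundant.

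**Upper bounds.** We show that a nearly worst-case input distribution must be close to a linear process driven by a martingale. We then follow the determinant of the conditional covariance of the comparator. Each round inflates it by $\beta^{-2d}$, while a measurement with accuracy $\varepsilon$ deflates it by about $\varepsilon^2$. These effects must balance, which forces $\varepsilon\gtrsim\beta^d$ when no measurement can be redundant.

**Organization.** Section 2 discusses earlier work and Section 3 sets up the tools. Sections 4 and 5 prove Theorems 1 and 2. Appendix A contains the supporting proofs and the construction for Theorem 1(c).

## 2 Related work

**Dependence on the dimension.** For movement measured by a norm, the optimal ratio for general convex costs is $2$ on the line (Bansal et al., 2015; Antoniadis and Schewior, 2018). It is $\Theta(d)$ in $\mathbb R^d$ (Argue et al., 2021; Sellke, 2020; Christianson, 2026).

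**Quadratic growth.** For squared movement and convex costs, Zhang et al. (2021) obtain the ratio $1+2/\sqrt\lambda$. The closest work to ours is He et al. (2026). We take from it the parameters, the potential function behind Lemma 5, the form of the hard cost functions, and the use of an autoregressive reference path. We know of no earlier upper bound below $C^*(\lambda)$ in any dimension.

**Related techniques.** Bhuyan et al. (2024) study quadratic costs whose minimizers form a martingale. Weighing volume growth against information gained is the idea behind data-rate theorems in control (Nair and Evans, 2004), and Lemma 8 adapts it. Our passage from distributions to worst-case inputs is the standard minimax argument.

## 3 Preliminaries

**Notation.** We write $|\cdot|$ for the Euclidean norm and $\mathbb E_t$ for expectation conditional on a σ-field $\mathcal F_t$. For a random sequence $X$, let $\|X\|^2=\sum_{t\in\mathbb Z}\mathbb E|X_t|^2$.

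**Assumption 1.** Each $f_t:\mathbb R^d\to[0,\infty)$ is convex, and there is $v_t\in\mathcal X$ with $f_t(x)\ge f_t(v_t)+\frac\lambda2|x-v_t|^2$ for all $x\in\mathcal X$.

**Parameters.** He et al. show that $q$ is a continuous, strictly decreasing function of $\lambda$, with $q\sim\lambda^{-1/2}$ as $\lambda\to0$ and $q\to0$ as $\lambda\to\infty$. They also show that $\delta$ is the unique root in $(0,1/\sqrt3)$ of
$$2\delta(2-\delta^2)q^2+\delta(2+3\delta-\delta^3)q+3\delta^2=1,\tag{2}$$
whose left side increases in $\delta$ on that interval. Following them, set
$$C=1+q,\quad h=1+q\delta^2,\quad a=\frac h{1-\delta},\quad b=\frac{a^2}{q(1+\delta)},\quad c=\frac h\beta,\quad r=\frac{q\delta}a,\quad \mu=-\frac{q\delta^2}\beta.$$
We also use
$$\alpha=\frac{q^2}\beta,\qquad \rho=\frac{q(q+\delta)}\beta,\qquad \nu=\rho^2-\alpha^2,\qquad \tau=\beta^2\nu,\qquad\chi=2q^2+q\delta^2.$$
Direct substitution gives
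$$a-br=1-\mu=\lambda\rho/c,\qquad cr=\rho-\alpha+\mu>0,\qquad \delta cr=-(1-\delta)\mu.\tag{3}$$

**Lemma 4.** We have $-\frac12\le\mu<0$ and $\nu(1-\beta^2)=1-\mu^2$. There is $\lambda_0<2$ such that $\chi-1$ has the sign of $\lambda_0-\lambda$. For $\lambda\ge2$ we have $q\le\frac23$, $\beta\le\frac25$, and
$$\delta\asymp a\asymp\rho\asymp\nu\asymp1,\qquad \beta\asymp q\asymp\lambda^{-1}\asymp b^{-1}\asymp c^{-1}.$$

**The slack of R-OBD.** R-OBD plays
$$x_t=\arg\min_{x\in\mathcal X}\Big\{f_t(x)+\tfrac a2|x-x_{t-1}|^2+\tfrac b2|x-v_t|^2\Big\}.$$
For a feasible comparator $u$ with $u_0=x_0$, put
$$m_t=x_t-x_{t-1},\qquad e_t=u_t-x_t,\qquad p_t=v_t-x_t-rm_t,$$
and let these vanish for $t\notin[1,T]$. Define
$$g_t=b(v_t-x_t)-am_t=bp_t-(1-\mu)m_t,\qquad \hat z_t=ce_t-\mu m_t,$$
also zero for $t\notin[1,T]$, and
$$n_t=c\big(e_{t-1}-\beta(e_t+m_t)\big)=\hat z_{t-1}-\beta\hat z_t-(m_t-\mu m_{t-1}).\tag{4}$$
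Optimality of $x_t$ and quadratic growth give, for $y\in\mathcal X$,
$$B_t(y):=f_t(y)-f_t(x_t)-\langle g_t,y-x_t\rangle\ge0,\qquad H_t:=f_t(u_t)-f_t(v_t)-\tfrac\lambda2|u_t-v_t|^2\ge0.$$
The next lemma is the analysis of He et al. with every discarded term retained.

**Lemma 5.** The slack $S=C\,\mathrm{cost}(u)-\mathrm{cost}(x)$ equals
$$\frac{|n_{T+1}|^2}{2c}+\sum_{t=1}^T\Big[(1-\delta)B_t(u_t)+\delta B_t(v_t)+(q+\delta)H_t+qf_t(v_t)+\frac{a^2}{2q}|p_t|^2+\frac{C}{2hc}|n_t|^2\Big].$$

Completing a square and using (3) gives the sphere mentioned in Section 1.2:
$$\begin{aligned}B_t(u_t)-B_t(v_t)-H_t&=\tfrac\lambda2|u_t-v_t|^2-\langle g_t,u_t-v_t\rangle\\&=\frac\lambda{2c^2}\Big(\big|\hat z_t+\alpha m_t-c(1+\tfrac b\lambda)p_t\big|^2-\big|\rho m_t-\tfrac{cb}\lambda p_t\big|^2\Big).\end{aligned}\tag{5}$$

**Innovation sequences.** An *innovation sequence* is an $\mathbb R^d$-valued martingale difference sequence $(\eta_t)_{t\in\mathbb Z}$ with bounded second moments, such that each $\mathcal F_t$ is finite and $\eta_t=0$ for $t\le0$. It generates
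$$s_t=\sum_{j\ge0}\mu^j\eta_{t-j},\qquad z_t=\sum_{j\ge0}\beta^j\eta_{t+1+j}.$$
Thus $s_t=\mu s_{t-1}+\eta_t$, $z_{t-1}=\eta_t+\beta z_t$ and $\mathbb E_tz_t=0$. These processes are idealized versions of $m_t$ and $\hat z_t$. We measure their deviation from the sphere by
$$D_t=\big||z_t+\alpha s_t|-\rho|s_t|\big|,\qquad R_t=|z_t+\alpha s_t|^2-\rho^2|s_t|^2.$$

For vectors $s,\eta$ and $s'=\mu s+\eta$, let $w(s,\eta)=(1-q^2)\eta+\alpha hs$ and
$$\begin{aligned}Q(s,\eta)&=|s'+(\alpha-\mu)s|^2+\tau|s'|^2-\rho^2|s|^2\\&=(1+\tau)(|s'|^2-|s|^2)+2(\alpha-\mu)\langle\eta,s\rangle.\end{aligned}\tag{6}$$
The two forms agree by Lemma 4. For $s\ne0$, the set $\{\eta:Q(s,\eta)\le0\}$ is a ball centered on the line $\mathbb Rs$, with $0$ in its interior.

Write $w_t=w(s_{t-1},\eta_t)$ and $Q_t=Q(s_{t-1},\eta_t)$. Substituting $z_{t-1}=\eta_t+\beta z_t$ into $R_{t-1}$ yields the identity on which both theorems rest:
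$$R_{t-1}-\beta^2R_t=2\beta\langle z_t,w_t\rangle+Q_t.\tag{7}$$

For $q\ne1$, let $\kappa=\alpha h/(q^2-1)$ and $\omega=\kappa+\mu=(\alpha-\mu)/(q^2-1)$. Then $w=(1-q^2)(\eta-\kappa s)$. For orthogonal vectors $\xi,\xi'$, (6) gives
$$Q(\xi+\xi',\kappa\xi)=\rho^2(\beta^2\omega^2-1)|\xi|^2-(1+\tau)(1-\mu^2)|\xi'|^2.\tag{8}$$
Since $\beta|\omega|=(q^2+q\delta^2)/|q^2-1|$, the factor $\beta^2\omega^2-1$ has the sign of $\lambda_0-\lambda$. This sign change causes the phase transition.

## 4 Lower bounds

### 4.1 From innovation sequences to hard instances

Call an innovation sequence *balanced* if $|\eta_1|=1$ and $Q_t=0$ for all $t\ge2$. Put $\Gamma=\rho+\alpha-\mu$. By (3) and (6), a balanced sequence satisfies, for $t\ge2$,
$$0<|s_t|\le\Gamma|s_{t-1}|,\qquad \mathbb E_{t-1}|s_t|^2=|s_{t-1}|^2,\qquad \mathbb E_{t-1}|\eta_t|^2\le|s_{t-1}|^2.\tag{9}$$

**Lemma 6.** Let $(\eta_t)$ be balanced. Suppose that $|s_{t+i}|\le\Gamma_i|s_t|$ for all $t,i\ge1$, where $1\le\Gamma_1\le\Gamma_2\le\cdots$ and $\sum_i\beta^{2i-2}\Gamma_i\lesssim1$. Suppose also that, for all $j\ge2$,
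$$\sum_{i\ge1}\beta^{i-1}\Big(\mathbb E\big[|\eta_{j+i}|^2\,\mathbf 1\{\langle\eta_{j+i},w_j\rangle\ne0\}\big]\Big)^{1/2}\le\varepsilon.\tag{10}$$
Then $\mathrm{gap}_d\lesssim\beta^3\varepsilon^2$.

*Proof.* By (10), $|\langle z_j,w_j\rangle|\le|w_j|Z_j$ for random variables $Z_j\ge0$ with $\mathbb EZ_j^2\le\varepsilon^2$. Since $\mathbb E|R_t|$ is bounded, iterating (7) gives
$$R_t=2\beta\sum_{i\ge1}\beta^{2i-2}\langle z_{t+i},w_{t+i}\rangle\qquad(t\ge1).$$
We have $|w_{t+i}|\lesssim\Gamma_i|s_t|$ and $D_t\le|R_t|/(\rho|s_t|)$. Hence $D_t\lesssim\beta\sum_i\beta^{2i-2}\Gamma_iZ_{t+i}$, and
$$\mathbb ED_t^2\lesssim\beta^2\varepsilon^2.\tag{11}$$

*The instance.* Let $x_t=x_{t-1}+s_t$, $v_t=x_t+rs_t$ and $g_t=-(1-\mu)s_t$. Use the costs
$$f_t(y)=\max\Big\{\tfrac\lambda2|y-v_t|^2,\ \langle g_t,y-v_t\rangle\Big\}\quad(t\le T),\qquad f_{T+1}(y)=\tfrac\lambda2\big|y-x_{T+1}-s_{T+1}/\lambda\big|^2.$$
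They satisfy Assumption 1. By (3), $\lambda r<1-\mu$, so the affine branch is active at $x_t$ and $g_t\in\partial f_t(x_t)$. Thus $x_1,\dots,x_T$ is the path of R-OBD, with $m_t=s_t$, $p_t=0$ and $B_t(v_t)=f_t(v_t)=0$. Also $\nabla f_{T+1}(x_{T+1})=-s_{T+1}$.

*The online cost.* For any path $y$ starting at $x_0$, convexity gives
$$\mathrm{cost}(y)-\mathrm{cost}(x)\ge\sum_{t=1}^T\langle g_t+s_t-s_{t+1},y_t-x_t\rangle=-\sum_{t=1}^T\langle\eta_{t+1},y_t-x_t\rangle.$$
For an online algorithm with its random seed fixed, the right side has mean zero. So every algorithm pays at least $V:=\mathbb E\,\mathrm{cost}(x)\ge T/2$ in expectation.

*The offline cost.* For $t\le T$, let $\hat z_t$ be a point nearest to $z_t$ on the sphere $\{z:|z+\alpha s_t|=\rho|s_t|\}$. Set $u_t=x_t+(\hat z_t+\mu s_t)/c$, and let $u_{T+1}=x_{T+1}$. By (5), the two branches of $f_t$ agree at $u_t$, so $B_t(u_t)=H_t=0$. For $2\le t\le T$, (4) gives
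$$n_t=(\hat z_{t-1}-z_{t-1})-\beta(\hat z_t-z_t),$$
so $\mathbb E|n_t|^2\lesssim\beta^2\varepsilon^2$ by (11).

Apply Lemma 5 to the first $T$ rounds. The terms $n_1$ and $n_{T+1}$ and the final round contribute an expected amount that is bounded in $T$. Therefore
$$C\,\mathbb E\,\mathrm{OPT}\le V+\sigma T+o(T),\qquad\text{where }0\le\sigma\lesssim\beta^3\varepsilon^2.$$
A $C'$-competitive algorithm has $V\le C'\,\mathbb E\,\mathrm{OPT}$. Letting $T\to\infty$ gives $C'\ge C/(1+2\sigma)\ge C-2C\sigma$. ∎

### 4.2 Proof of Theorem 1

Let $\eta_1$ be a fixed unit vector times a uniform sign. Given an $\mathcal F_{t-1}$-measurable line through $0$, the equation $Q(s_{t-1},\eta)=0$ has two solutions on the line, on opposite sides of $0$. Draw $\eta_t$ from these two with the probabilities that give mean zero. The sequence is then balanced, and it remains to choose the lines.

If $\eta_{j+1},\dots,\eta_{j+\ell}\perp w_j$ for all $j\ge2$, then (9) shows that (10) holds with $\varepsilon=\beta^\ell/(1-\beta)$.

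*Part (a), $\lambda\ge2$.* Take the line orthogonal to $w_{t-1},\dots,w_{t-d+1}$, so that $\ell=d-1$. We have $\Gamma\lesssim1$ and $\beta^2\Gamma=\beta(\chi+q\delta)\le\frac45$. Lemma 6 applies with $\Gamma_i=\Gamma^i$ and gives $\mathrm{gap}_d\lesssim\beta^{2d+1}$.

In the remaining cases the constants may depend on $\lambda$, so we may assume $d\ge4$.

*Part (a), $\lambda<2$.* Take the line orthogonal to $s_{t-1},\dots,s_{t-d+1}$. By (6), $|s_t|=1$ for all $t\ge1$, so $\Gamma_i=1$. Since $w_j\in\mathrm{span}(s_{j-1},s_j)$, we can take $\ell=d-2$.

*Part (b).* Here $q=1$, so $w_j$ is a multiple of $s_{j-1}$. For each even $t$, use one line for both rounds $t$ and $t+1$, orthogonal to $s_{t-1},\dots,s_{t-2d+3}$. Such a line exists, because these vectors lie in the span of $s_{\max\{1,t-2d+3\}}$ and at most $d-2$ earlier lines.

Every $\eta_i$ is then orthogonal to $s_{i-2},\dots,s_{i-2d+3}$, so $\ell=2d-4$. The norm $|s_t|$ changes only in odd rounds, and $\beta^4\Gamma=\beta^3(2+\delta+\delta^2)<1$. Lemma 6 applies with $\Gamma_i=\Gamma^{\lceil i/2\rceil}$ and gives $\mathrm{gap}_d\lesssim\beta^{4d}$.

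*Part (c).* For $q=1$ this follows from (b). For $q\ne1$, the construction uses planes in place of lines and is given in Appendix A.4. ∎

## 5 Upper bounds

### 5.1 A martingale inequality

We first identify when the measurements in (7) can be uninformative. The proof is in Appendix A.3.

**Lemma 7.**

(i) Suppose $Q(s,\eta)=\langle\eta,w(s,\eta)\rangle=0$. If $\lambda>\lambda_0$, then $s=\eta=0$. If $\lambda=\lambda_0$, then $\beta|s'|=|s|$. If $\lambda$ is small enough, then $|s'|^2\le A_0\sqrt\lambda\,|s|^2$ for an absolute constant $A_0$.

(ii) Let $\lambda<\lambda_0$. If $Q_j=\langle\eta_i,w_j\rangle=0$ for all $i,j\in\{t-1,t\}$, then $s_{t-2}=s_{t-1}=s_t=0$.

**Lemma 8.** With $K$ as in Theorem 2, every innovation sequence in $\mathbb R^d$ with finitely many nonzero terms satisfies $\|D\|^2\gtrsim\beta^{Kd}\|s\|^2$.

*Proof.* Normalize $\|s\|=1$ and let $\varepsilon=\|D\|$. This is positive because $D_0=|z_0|$. We may assume $\varepsilon\le\beta^d/2$, so that $d\varepsilon\log(1/\varepsilon)\lesssim1$.

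Let $\Sigma_t=\mathbb E_t[z_tz_t^\top]$ and $M_t=\operatorname{tr}\Sigma_t$. Orthogonality of martingale differences and Lemma 4 give $\sum_t\mathbb EM_t=\nu$. Moreover,
$$M_t-\nu|s_t|^2=\mathbb E_tR_t,\qquad \mathbb E_{t-1}|s_t|^2-|s_{t-1}|^2=\frac{\mathbb E_{t-1}Q_t}{1+\tau}.\tag{12}$$
Let $V_t$ denote either side of (7), so that $Q_t=\mathbb E_tV_t$. Since $|R_t|\le D_t(D_t+2\rho|s_t|)$,
$$\sum_t\mathbb E\big(|R_t|+|Q_t|\big)\lesssim\varepsilon.\tag{13}$$

*Step 1: informative rounds.* Choose a block length $k$ and events $\mathcal G_t$ as follows.

| Case | $k$ | $\mathcal G_t$ | $\gamma_0$ |
|---|---|---|---|
| $\lambda>\lambda_0$ | 1 | always | $1$ |
| $\lambda<\lambda_0$ | 2 | always | $1$ |
| $\lambda$ small | 1 | $\lvert s_t\rvert^2\ge2A_0\sqrt\lambda\,\lvert s_{t-1}\rvert^2$ | $1-2A_0\sqrt\lambda$ |
| $\lambda=\lambda_0$ | 1 | $\beta\lvert s_t\rvert^2\le\lvert s_{t-1}\rvert^2$ | a positive constant |

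In each case,
$$\gamma:=\nu^{-1}\sum_t\mathbb E[M_t\mathbf 1_{\mathcal G_t}]\ge\gamma_0-O(\varepsilon).\tag{14}$$
Indeed, by (12) and (13) it suffices to bound $\sum_t\mathbb E[|s_t|^2\mathbf 1_{\mathcal G_t}]$ from below. In the third row, the complementary events contribute at most $2A_0\sqrt\lambda$. In the fourth row, $\sum_t\mathbb E[|s_{t-1}|^2\mathbf 1_{\mathcal G_t}]\ge1-\beta$, and $|s_{t-1}|^2\lesssim|s_t|^2+|Q_t|$ by (6), because $0<\alpha-\mu<\rho$.

Let $J_t=\{t-k+1,\dots,t\}$ and $\ell_t^2=\sum_{j=t-k}^t|s_j|^2$. Then
$$\ell_t^2\lesssim\max_{i,j\in J_t}\big(|\langle\eta_i,w_j\rangle|+|Q_j|\big)\quad\text{on }\mathcal G_t.\tag{15}$$
To see this, note that both sides are continuous and homogeneous of degree two in at most three vectors, which we may place in $\mathbb R^3$. By Lemma 7, the right side vanishes on the closed cone $\mathcal G_t$ only at the origin. Compactness gives (15).

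The constant is uniform over $\lambda\ge2$. Indeed, the coefficients extend continuously to $q\in[0,\frac23]$. At $q=0$ we have $\alpha=\tau=0$, $\mu=-\frac12$ and $w=\eta$, so the conclusion $s=\eta=0$ of Lemma 7(i) persists.

*Step 2: the total loss of volume is limited.* Put
$$A_t=\Sigma_t+\varepsilon^2M_tI,\qquad N_t=\sum_{j\in J_t}\beta^{2(j-t+k-1)}\eta_j\eta_j^\top.$$
The recursion for $z$ gives $A_{t-k}\succeq\mathbb E_{t-k}[\beta^{2k}A_t+N_t]$. Where $M_t>0$, define
$$L_t=\log\frac{\det(\beta^{2k}A_t+N_t)}{\det(\beta^{2k}A_t)}\ge0,\qquad\psi_t=\frac1d\log\det\frac{A_t}{M_t},$$
and set both to zero elsewhere. Note that $|\psi_t|\le2\log(1/\varepsilon)$.

By Minkowski's determinant inequality, $\det^{1/d}$ is concave and monotone on positive semidefinite matrices. Hence
$$M_{t-k}\ge\mathbb E_{t-k}\Big[M_t\exp\big(2k\log\beta+L_t/d+\psi_t-\psi_{t-k}\big)\Big].$$
Use $e^x\ge1+x$, take expectations, sum over $t\in\mathbb Z$, and shift an index. This gives
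$$\frac1d\sum_t\mathbb E[M_tL_t]\le2k\nu\log\frac1\beta+\sum_t\mathbb E\big[(\mathbb E_{t-k}M_t-M_{t-k})\psi_{t-k}\big].$$
By (12) and (13), the last sum is $O(\varepsilon\log(1/\varepsilon))$. Therefore
$$\nu^{-1}\sum_t\mathbb E[M_tL_t]\le2kd\log(1/\beta)+O(1).\tag{16}$$

*Step 3: informative rounds lose much volume.* We claim that
$$|V_j|\lesssim(|s_{j-1}|+|s_j|)(D_{j-1}+D_j).$$
If the second factor is at most the first, this follows from the left side of (7). Otherwise it follows from the right side, using $|z_j|\le(\alpha+\rho)|s_j|+D_j$.

Set
$$\sigma_t^2=\varepsilon^2M_t+\sum_{j\in J_t}(\mathbb E_j+\mathbb E_t)\big[D_{j-1}^2+D_j^2\big],$$
so that $\sum_t\mathbb E\sigma_t^2\lesssim\varepsilon^2$. For $j\in J_t$, the variable $V_j$ has mean $Q_j$ given $\mathcal F_j$, and variance $4\beta^{2(1+t-j)}w_j^\top\Sigma_tw_j$ given $\mathcal F_t$. Since $k=2$ occurs only for $\lambda<2$, the claim gives
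$$|Q_j|\lesssim\ell_t\sigma_t,\qquad\beta^2w_j^\top A_tw_j\lesssim\ell_t^2\sigma_t^2.$$

Suppose $M_t>0$. For $i\in J_t$, the rank-one determinant formula gives $e^{L_t}\ge1+\beta^{-2}\eta_i^\top A_t^{-1}\eta_i$. By Cauchy–Schwarz,
$$\langle\eta_i,w_j\rangle^2\le(\eta_i^\top A_t^{-1}\eta_i)(w_j^\top A_tw_j)\lesssim e^{L_t}\ell_t^2\sigma_t^2.$$
On $\mathcal G_t$, (15) now yields $\ell_t^2\lesssim e^{L_t}\sigma_t^2$. Hence $M_t\lesssim|s_t|^2+\mathbb E_tD_t^2\lesssim e^{L_t}\sigma_t^2$, and
$$\sum_t\mathbb E[M_te^{-L_t}\mathbf 1_{\mathcal G_t}]\lesssim\varepsilon^2.$$
Jensen's inequality with weights $M_t\mathbf 1_{\mathcal G_t}$, together with $\gamma\log\gamma\ge-1$, gives
$$\nu^{-1}\sum_t\mathbb E[M_tL_t]\ge2\gamma\log(1/\varepsilon)-O(1).$$
Combining this with (14) and (16), we obtain $\gamma_0\log(1/\varepsilon)\le kd\log(1/\beta)+O(1)$. The lemma follows with $K=2k/\gamma_0$. ∎

### 5.2 Improving on R-OBD for a known distribution

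**Lemma 9.** There is $C'$, depending only on $\lambda$ and $d$, with $C-C'\gtrsim\beta^{Kd+1}$ and the following property. For every finitely supported distribution of instances on $(\mathcal X,x_0)$, possibly of different lengths, some deterministic online path $y$ satisfies $\mathbb E\,\mathrm{cost}(y)\le C'\,\mathbb E\,\mathrm{OPT}$.

*Proof.* Pad the instances with an end symbol, and let $\mathcal F_t$ be generated by the first $t$ entries. Let $x$ be the path of R-OBD and $u$ an offline optimum. Define
$$\bar z_t=\mathbb E_t\hat z_t,\qquad X=\|\bar z\|,\qquad Y=(\mathbb ES/\beta)^{1/2},\qquad \hat D_t=\big||\hat z_t+\alpha m_t|-\rho|m_t|\big|.$$
Lemma 5 gives
$$\|n\|\lesssim Y,\qquad\|p\|\lesssim\beta Y,\qquad\mathbb E\sum_tf_t(v_t)\lesssim Y^2,\qquad\|\hat D\|\lesssim Y.\tag{17}$$
For the last bound we also use (5). Since $(|\xi|-|\xi'|)^2\le\big||\xi|^2-|\xi'|^2\big|$, it implies
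$$\hat D_t\le c\sqrt{\tfrac2\lambda\big(B_t(u_t)+B_t(v_t)+H_t\big)}+c\big(1+\tfrac{2b}\lambda\big)|p_t|.$$

*Step 1: exploiting the predictable part of the comparator.* By (3),
$$\Delta_t:=(1-\delta)\mathbb E_tu_t+\delta v_t-x_t=\frac{1-\delta}c\,\bar z_t+\delta p_t.$$
Extend $\Delta_t$ by zero outside $[1,T]$. For $\theta\in(0,1]$, the path $y_t=x_t+\theta\Delta_t$ is online and feasible. Expanding the squares,
$$\mathrm{cost}(y)-\mathrm{cost}(x)=\sum_{t=1}^T\Big[B_t(y_t)+\theta\langle g_t+m_t-m_{t+1},\Delta_t\rangle+\tfrac{\theta^2}2|\Delta_t-\Delta_{t-1}|^2\Big].$$

Convexity gives $B_t(y_t)\le\theta\,\mathbb E_t[(1-\delta)B_t(u_t)+\delta B_t(v_t)]$, so the first terms have expected sum at most $\theta\beta Y^2$. For the middle terms, (4) gives
$$g_t+m_t-m_{t+1}=bp_t+n_{t+1}-\hat z_t+\beta\hat z_{t+1},$$
and
$$\sum_t\mathbb E\langle-\hat z_t+\beta\hat z_{t+1},\bar z_t\rangle=-X^2+\beta\sum_t\mathbb E\langle\bar z_{t+1},\bar z_t\rangle\le-(1-\beta)X^2.$$
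Bound all other terms by Cauchy–Schwarz, using (17) and $\|\Delta\|\lesssim\beta(X+Y)$. For constants $c_1,c_2\asymp1$ we get
$$\mathbb E[\mathrm{cost}(y)-\mathrm{cost}(x)]\le\theta\beta\big[-c_1X^2+c_2Y(X+Y)+c_2\theta(X+Y)^2\big].$$
For a small enough $\theta\asymp1$, this is at most $\frac\beta2(Y^2-c_1\theta X^2)$. Since $\mathbb ES=\beta Y^2$,
$$\mathbb E[C\,\mathrm{OPT}-\mathrm{cost}(y)]\gtrsim\beta(X+Y)^2.\tag{18}$$

*Step 2: $X+Y$ cannot be too small.* Consider the innovation sequence $\eta_t=m_t-\mathbb E_{t-1}m_t$. By (4),
$$o_t:=m_t-\mu m_{t-1}-\eta_t=\mathbb E_{t-1}[\bar z_{t-1}-\beta\bar z_t-n_t],$$
so $\|o\|\lesssim X+Y$. We have
$$m_t-s_t=\mu(m_{t-1}-s_{t-1})+o_t,\qquad\hat z_{t-1}-z_{t-1}=\beta(\hat z_t-z_t)+o_t+n_t.$$
Taking norms gives $\|m-s\|+\|\hat z-z\|\lesssim X+Y$. By (17), $\|D\|\lesssim X+Y$. Lemma 8 then gives
$$\|m\|^2\lesssim\beta^{-Kd}(X+Y)^2.$$

Finally, $B_t(v_t)\ge0$ implies $f_t(x_t)-f_t(v_t)\le\langle g_t,x_t-v_t\rangle\le\frac{a^2}{4b}|m_t|^2$. Hence
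$$C\,\mathbb E\,\mathrm{OPT}=\mathbb ES+\mathbb E\,\mathrm{cost}(x)\lesssim Y^2+\|m\|^2\lesssim\beta^{-Kd}(X+Y)^2.$$
Together with (18), this proves the lemma. ∎

### 5.3 Proof of Theorem 2

A deterministic algorithm $y$ assigns a point $y_\sigma\in\mathcal X$ to each finite sequence $\sigma$ of costs. Let $F_\sigma(y)$ be its cost on $\sigma$ minus $C'\,\mathrm{OPT}(\sigma)$. This is a continuous convex function of finitely many coordinates of $y$.

We use the theorem of Fan, Glicksberg and Hoffman (1957): finitely many convex functions on a convex set are either all negative at some point, or have a convex combination that is everywhere nonnegative. Apply it to the functions $F_\sigma-\epsilon$, where $\epsilon>0$ and $\sigma$ ranges over a finite prefix-closed set. Lemma 9 excludes the second alternative. Since $\max_\sigma F_\sigma$ is coercive, letting $\epsilon\to0$ gives an algorithm with $F_\sigma\le0$ throughout this set.

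If $\sigma$ has length $t$, then $F_\sigma(y)\le0$ forces $y_\sigma$ into the compact set
$$\mathcal K_\sigma=\{x\in\mathcal X:|x-x_0|^2\le2tC'\,\mathrm{OPT}(\sigma)\}.$$
So the closed sets $\{F_\sigma\le0\}$ in $\prod_\sigma\mathcal K_\sigma$ have the finite intersection property. By Tychonoff's theorem they have a common point, which is a $C'$-competitive algorithm for all horizons. ∎

## 6 Conclusion

Under quadratic growth, unlike under strong convexity, every finite dimension is strictly easier than the dimension-free problem. The advantage is exponentially small in $d$, and we have determined it up to a constant factor for all $\lambda>\lambda_0$ and for $\lambda=\lambda_1$. We have not determined the exact exponent for the other $\lambda\le\lambda_0$, nor found an efficient algorithm that attains the improvement.

## References

- A. Antoniadis and K. Schewior. A tight lower bound for online convex optimization with switching costs. *WAOA 2017*, 2018.
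- C. J. Argue, A. Gupta, Z. Tang, and G. Guruganesh. Chasing convex bodies with linear competitive ratio. *Journal of the ACM*, 2021.
- N. Bansal, A. Gupta, R. Krishnaswamy, K. Pruhs, K. Schewior, and C. Stein. A 2-competitive algorithm for online convex optimization with switching costs. *APPROX*, 2015.
- N. Bhuyan, D. Mukherjee, and A. Wierman. Best of both worlds guarantees for smoothed online quadratic optimization. *ICML*, 2024.
- N. Christianson. A linear lower bound for convex body chasing in every norm. arXiv:2610.32670, 2026.
- K. Fan, I. Glicksberg, and A. J. Hoffman. Systems of inequalities involving convex functions. *Proceedings of the AMS*, 1957.
- G. Goel, Y. Lin, H. Sun, and A. Wierman. Beyond online balanced descent: An optimal algorithm for smoothed online optimization. *NeurIPS*, 2019.
- L. He, S. Yang, W. Jiang, and L. Zhang. Optimal competitive ratios for chasing convex functions with quadratic growth. arXiv:2611.08078, 2026.
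- G. N. Nair and R. J. Evans. Stabilizability of stochastic linear systems with finite feedback data rates. *SIAM Journal on Control and Optimization*, 2004.
- M. Sellke. Chasing convex bodies optimally. *SODA*, 2020.
- L. Zhang, W. Jiang, S. Lu, and T. Yang. Revisiting smoothed online learning. *NeurIPS*, 2021. Extended version by L. Zhang, L. He, W. Jiang, and S. Lu: arXiv:2610.24370.

## Appendix A. Proofs of supporting results

### A.1 Proof of Lemma 4

Equation (2) implies $(3+2q)\delta^2\le1$, which is equivalent to $\mu\ge-\frac12$. Next,
$$\tau=q^2\delta(2q+\delta),\qquad \beta^{-2}-1=\frac{h(1+2q-q\delta^2)}{q^2(1-\delta^2)^2},\qquad1-\mu^2=\frac{h(1-(q+2)\delta^2)}{(1-\delta^2)^2}.$$
So $\nu(1-\beta^2)=1-\mu^2$ is equivalent to $\delta(2q+\delta)(1+2q-q\delta^2)=1-(q+2)\delta^2$. This expands to (2).

Regard $\delta$ and $\chi$ as functions of $q$. For $q\le0.6$ we have $\chi\le0.92$. Differentiating (2) gives
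$$-q\delta'=\frac{4\delta(2-\delta^2)q^2+\delta(2+3\delta-\delta^3)q}{2(2-3\delta^2)q^2+(2+6\delta-4\delta^3)q+6\delta}\le4\delta.$$
Hence $\chi'\ge4q-7\delta^2>0$ for $q\ge0.6$, and $\chi$ crosses $1$ exactly once.

At $q=\frac23$, the left side of (2) exceeds $1$ for $\delta=\frac14$. So $\delta<\frac14$ and $\chi<\frac89+\frac1{24}<1$ there. Since $\Lambda(\frac23,\frac14)=\frac{125}{66}<2$, we get $\lambda_0<2$, and $q\le\frac23$ whenever $\lambda\ge2$. In that range, (2) gives $1\le\delta(4q^2+5q+3)$, so $\delta\asymp1$. The remaining estimates follow from the definitions. ∎

### A.2 Proof of Lemma 5

Drop the index $t$ where no confusion arises, and put $\xi=v-x$. By the definitions of $B$ and $H$,
$$Cf(u)-f(x)=(1-\delta)B(u)+\delta B(v)+(q+\delta)H+qf(v)+\langle g,(1-\delta)e+\delta\xi\rangle+\tfrac{(q+\delta)\lambda}2|e-\xi|^2.$$
Since $c+C=C/\beta$ and $C(1-\beta)=h$,
$$\tfrac C2|u_t-u_{t-1}|^2=\tfrac C{2hc}|n_t|^2+\tfrac h2|m+e|^2-\tfrac c2|e_{t-1}|^2.$$
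Finally, $g=b\xi-am$, $(q+\delta)\lambda=(1-\delta)b=c-h$ and $(1-\delta)a=h$. These give
$$\langle g,(1-\delta)e+\delta\xi\rangle+\tfrac{(q+\delta)\lambda}2|e-\xi|^2+\tfrac h2|m+e|^2-\tfrac12|m|^2=\tfrac c2|e|^2+\tfrac{a^2}{2q}|\xi-rm|^2.$$
Combine the three identities and sum over $t$, using $e_0=0$ and $n_{T+1}=ce_T$. ∎

### A.3 Proof of Lemma 7

By (6), if $Q(s,\eta)=0$, then $s=0$ if and only if $\eta=0$.

(i) Let $s\ne0$ and $\lambda\ge\lambda_0$. The equation $\langle\eta,w\rangle=0$ describes the sphere with diameter $[0,\kappa s]$. The ball $\{Q\le0\}$ is centered on the same line and contains $0$ in its interior. By (8), $\kappa s$ is in its interior if $\lambda>\lambda_0$, and on its boundary if $\lambda=\lambda_0$. In the first case the sphere misses $\{Q=0\}$. In the second it meets $\{Q=0\}$ only at $\kappa s$, where $|s'|=|\omega||s|=|s|/\beta$.

As $\lambda\to0$, (2) gives $\delta=O(q^{-2})$. Hence $h=O(1)$, $\tau=O(q)$ and $\mu=O(q^{-3})$. The hypothesis gives $\langle\eta,s\rangle=(q^2-1)|\eta|^2/(\alpha h)$, so (6) yields $2(q^2-1)|\eta|^2\le h(1+\tau)|s|^2$. Therefore $|s'|^2=O(1/q)|s|^2$.

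(ii) Let $P$ be the orthogonal projection onto $\mathrm{span}(\eta_{t-1},\eta_t)$. Then $Pw_{t-1}=Pw_t=0$.

If $q=1$, then $Ps_{t-2}=Ps_{t-1}=0$. So $\eta_{t-1}=P\eta_{t-1}=0$, and all the vectors vanish.

If $q\ne1$, then $\eta_j=\kappa Ps_{j-1}$ for $j=t-1,t$. Hence $Ps_{t-1}=\omega Ps_{t-2}$ and $(I-P)s_{t-1}=\mu(I-P)s_{t-2}$. By (8),
$$Q_{t-1}=U-U',\qquad Q_t=\omega^2U-\mu^2U',$$
where $U$ and $U'$ are positive multiples of $|Ps_{t-2}|^2$ and $|(I-P)s_{t-2}|^2$. Since $\omega^2>1>\mu^2$, we get $U=U'=0$. So $s_{t-2}=0$, and again all the vectors vanish. ∎

### A.4 Proof of Theorem 1(c)

Let $\lambda<\lambda_0$, $q\ne1$ and $d\ge4$. Recall that $|\omega|>1/\beta>1$.

**The form of a step.** Let $W_t=\mathrm{span}(w_j,\dots,w_t)$, where $j\ge2$ is the least index for which this span has dimension at most $d-3$. Put $W_1=\{0\}$. We maintain a vector $\xi_t\ne0$ orthogonal to $W_t$ and to $s_t-\xi_t$.

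Choose a plane $\Pi$ that contains $\xi_t$ and is orthogonal to $W_t$ and to $s_t-\xi_t$. We draw $\eta_{t+1}$ from a finitely supported mean-zero distribution on the circle $\{\eta\in\Pi:Q(s_t,\eta)=0\}$, which surrounds $0$. Put $o_{t+1}=\eta_{t+1}-\kappa\xi_t$. Let $\xi_{t+1}$ be $\omega$ times the component of $\xi_t$ orthogonal to $o_{t+1}$. Then
$$s_{t+1}=\mu(s_t-\xi_t)+\omega\xi_t+o_{t+1},\qquad w_{t+1}=(1-q^2)\big(o_{t+1}-\kappa(s_t-\xi_t)\big).$$
Both $s_{t+1}-\xi_{t+1}$ and $w_{t+1}$ lie in $\mathrm{span}(s_t-\xi_t,o_{t+1})$, which is orthogonal to $\xi_{t+1}$. So the orthogonality relations persist.

Call a step a *stall* if $o=0$. By induction, $w_j,\dots,w_t\in\mathrm{span}(s_{j-1}-\xi_{j-1},o_j,\dots,o_t)$. Therefore
$$\langle\eta_{t+1},w_j\rangle\ne0\ \Longrightarrow\ \text{at least $d-3$ of the steps $j,\dots,t$ are not stalls.}\tag{19}$$

**The state.** Up to scaling and isometry, the available steps depend only on the *state* $\pi=|\xi_t|^2/|s_t|^2$. By (8), there is $\pi_0\in(0,1)$ such that $\kappa\xi_t$ lies inside the circle for $\pi<\pi_0$, and on the circle exactly when $\pi=\pi_0$.

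Scale so that $|s_t|=1$. On the circle, $\zeta=\langle\eta,\xi_t\rangle$ ranges over an interval with $0$ in its interior. By (6), $|\eta|^2$, $|s'|^2$ and $|o|^2$ are affine in $\zeta$. If $o\ne0$, the next state is
$$\pi'=\omega^2\,\frac{\pi|\eta|^2-\zeta^2}{|s'|^2\,|o|^2}.$$
This is a nonconstant rational function of $\zeta$. It is positive inside the interval and zero at each endpoint that is not a stall. We use three kinds of steps.

- *Neutral step.* Choose uniformly between the two points with $\zeta=0$. Then $|s'|=1$ and
$$\pi'=F(\pi):=\frac{\omega^2\pi}{1+\kappa^2\pi/(1-\mu^2)}.$$
Since $\omega^2>1$, $F$ has a fixed point $\pi^*>0$. Every other positive orbit converges to it strictly monotonically.

- *Climb, for $\pi\le\pi_0$.* The circle contains a point with $o\perp\xi_t$, which we call *success*. For $\pi=\pi_0$ it is the stall. Choose two further points, with next states outside $\{0,\pi_0\}$, such that $0$ is interior to the triangle of the three. Use the mean-zero distribution on these three points. Success leads to the state
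$$G(\pi)=\frac{\omega^2\pi}{1-2(\alpha-\mu)\kappa\pi/(1+\tau)}.$$
The denominator is affine in $\pi$. It equals $1$ at $0$ and $\omega^2\pi_0+\mu^2(1-\pi_0)$ at $\pi_0$. Hence $\inf_{0<\pi\le\pi_0}G(\pi)/\pi>1$. By the intermediate value theorem, there are states $\pi_0>\pi_1>\cdots\to0$ with $G(\pi_{i+1})=\pi_i$. Fix $k$ with $\pi_k<\pi^*$.

- *Reset, for $\pi\ne\pi_0$ and $F(\pi)>\pi_k$.* By continuity, $\pi'=\pi_k$ at one negative and one positive value of $\zeta$. The four corresponding points of the circle support a mean-zero distribution, under which the next state is surely $\pi_k$.

**The schedule.** Choose $\xi_1$ so that the initial state is $\pi_k$, and work in periods of $N$ steps. In each period, climb until the first failure or until a stall occurs. This takes at most $k+1$ steps. Then make neutral steps, and finish the period with a reset.

The neutral run starts from one of finitely many states, none equal to $0$ or $\pi_0$. Its orbit tends to $\pi^*$ and visits $\pi_0$ at most once. So the reset is available for all large $N$.

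At most $k+2$ steps per period change $|s_t|$. Fix $N$ so large that also $\beta^2\Gamma^{(k+2)/N}<1$. The growth hypothesis of Lemma 6 then holds with $\Gamma_i=\Gamma^{(k+2)(i/N+2)}$. None of these choices depends on $d$.

**Counting stalls.** By (9), there is a probability measure $\widetilde{\mathbb P}$ with density $|s_t|^2$ on each $\mathcal F_t$, $t\ge1$. Under $\widetilde{\mathbb P}$, the periods contain a stall independently, each with the same probability $\varphi>0$.

By (9) and (19), the expectation in the $i$-th term of (10) is at most the $\widetilde{\mathbb P}$-probability that $i$ given consecutive steps include at least $d-3$ non-stalls. This probability is zero for $i<d-3$.

Let $c_1=\varphi/(2N)$ and $d-3\le i\le(1+c_1)d$. The event then allows at most $c_1d+3$ stalls in at least $(d-3)/N-2$ complete periods. By Hoeffding's inequality, its probability is $\lesssim e^{-2c_2d}$ for some $c_2=c_2(\lambda)>0$. Thus (10) holds with
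$$\varepsilon\lesssim\beta^de^{-c_2d}+\beta^{(1+c_1)d},$$
and Lemma 6 gives $\mathrm{gap}_d\lesssim\beta^{Kd}$ for some $K>2$. ∎
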